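# A short proof of the Qiu–Chen–Shao moderate deviation theorem for maxima of self-normalized sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ i.i.d. centered random vectors in $\mathbb R^p$ whose coordinates are uncorrelated and have uniformly bounded standardized moments of order $2+\tau$, $0<\tau\le1$. Qiu, Chen and Shao showed that the tail of the largest self-normalized coordinate sum is asymptotic to that of the largest of $p$ independent standard normal variables, uniformly for $p\ge1$ and $0\le x\le o(n^{\tau/(4+2\tau)})$. We give a short, self-contained proof of this theorem, in both its one-sided and two-sided forms. It rests on one Taylor expansion, the Cauchy–Schwarz inequality, Lévy's continuity theorem and the Bonferroni inequalities. No Berry–Esseen bound or earlier moderate deviation theorem is used. The method also gives their two theorems for weakly correlated coordinates and $x\to\infty$, under only a gap condition and a summability condition on the correlations. We do not obtain a rate of convergence.

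*MSC2020 subject classifications.* Primary 60F10; secondary 62E20.

*Key words and phrases.* Self-normalized sums, moderate deviations, maxima, local limit theorem.

## 1. Introduction

Consider independent copies $X_1,\dots,X_n$ of a centered random vector in $\mathbb R^p$ with positive, finite coordinate variances and correlation matrix $R=(\rho_{j\ell})$. The self-normalized sums are

$$T_{n,j}=\frac{\sum_{i=1}^nX_{ij}}{(\sum_{i=1}^nX_{ij}^2)^{1/2}},\qquad 1\le j\le p,$$

where $0/0=0$. Let $Z_1,Z_2,\dots$ be independent standard normal variables, and put $\bar\Phi(x)=\mathbb P(Z_1>x)$.

For $p=1$, Shao [12] proved that a finite moment of order $2+\tau$, $0<\tau\le1$, gives $\mathbb P(T_{n,1}>x)/\bar\Phi(x)\to1$ uniformly for $0\le x\le o(n^{\tau/(4+2\tau)})$. Jing, Shao and Wang [10] supplied an error bound. Qiu, Chen and Shao [11] found that, if $R=I_p$ and the standardized moments of order $2+\tau$ are uniformly bounded, then

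$$\frac{\mathbb P(\max_{j\le p}T_{n,j}>x)}{\mathbb P(\max_{j\le p}Z_j>x)}\to1 \tag{1.1}$$

in the same range of $x$, with no restriction on $p$. The coordinates need not be independent.

The proof in [11] reduces (1.1) to the joint tail of a fixed number of self-normalized sums, and most of the work lies in estimating that tail. The estimate, which comes with a rate, takes five propositions and three lemmas. It combines a change of measure with the non-uniform multivariate Berry–Esseen inequality of von Bahr [15], the Mills ratio bound of Hashorva and Hüsler [9], matrix perturbation bounds, and separate arguments for several ranges of the denominators.

A second route is due to Chernozhukov and Chetverikov [5]. They obtained a relative approximation by $\mathcal N(0,R)$, uniformly in $p$, whenever the off-diagonal correlations are bounded above by a constant less than one. This contains (1.1). Their argument replicates the coordinates and applies a high-dimensional central limit theorem over rectangles for self-normalized sums, which must itself be established. Our description follows the account by Su and Zhao [14, Remarks 2.1 and 2.3], who determined the sharp error in that central limit theorem. Wu, Guo and Zhou [16] obtained polynomial relative error bounds under a correlation gap and a moment condition on $\max_j|X_{ij}|$, using Lindeberg interpolation, tilting and the theorem of [10].

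Our aim is a proof of (1.1) that needs no quantitative normal approximation and does not assume the case $p=1$. We truncate the summands and place the errors caused by truncation and by the random denominators in one vector $U$. A Taylor expansion shows that the joint Laplace transform of the truncated sums and $U$ does not depend, asymptotically, on the argument attached to $U$. Lévy's continuity theorem, applied to a suitably weighted law, then identifies the Gaussian tail and removes $U$ at the same time. This one step replaces both the Berry–Esseen estimate and the case analysis of the denominators.

Several ingredients are borrowed. The reduction by Bonferroni inequalities is that of [11]. Truncation at level $\sqrt n/x$ and removal of large summands by the Cauchy–Schwarz inequality come from the univariate theory [10, 12]. The version for several summands is also used in [16]. Exponential weighting goes back to Cramér [6], and Chaganty and Sethuraman [4] derive sharp tails from local limit theorems. Our Laplace transform estimate is an instance of mod-Gaussian convergence, for which see [7, 8]. Kernels with compactly supported Fourier transform are classical in local limit theory; see Shepp [13] and, for their use with the continuity theorem, Breiman [2, Chapter 10]. Our contribution is to carry $U$ through this classical argument, with a weight that makes further tail estimates for the denominators unnecessary.

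Section 2 states the results. Section 3 deduces them from a theorem on the minimum of finitely many self-normalized sums. That theorem is proved in Section 4 from two elementary propositions, which are verified in Section 5.

## 2. Main results

We write $a_n\ll b_n$ for $a_n/b_n\to0$ and $a_n\sim b_n$ for $a_n/b_n\to1$. The vector of $k$ ones is $1_k$, the imaginary unit is $\mathrm i$, and $z^T$ is the transpose of $z$ without conjugation. Positive constants $c,C$ do not depend on $n$ and may change between lines. Our moment condition is

$$\max_{1\le j\le p}\frac{\mathbb E|X_{1j}|^{2+\tau}}{(\mathbb EX_{1j}^2)^{1+\tau/2}}\le\gamma_\tau, \tag{2.1}$$

where $0<\tau\le1$ and $\gamma_\tau<\infty$ are fixed. The following is the main theorem of [11], also numbered 2.1 there.

**THEOREM 2.1.** *Suppose that (2.1) holds and $R=I_p$. As $n\to\infty$,*

$$\mathbb P\Big(\max_{j\le p}T_{n,j}>x\Big)\sim\mathbb P\Big(\max_{j\le p}Z_j>x\Big) \tag{2.2}$$

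*and*

$$\mathbb P\Big(\max_{j\le p}|T_{n,j}|>x\Big)\sim\mathbb P\Big(\max_{j\le p}|Z_j|>x\Big), \tag{2.3}$$

*uniformly over $p\ge1$, over all such laws of $X_1$, and over $0\le x\le b_n$, for any $b_n\ll n^{\tau/(4+2\tau)}$.*

For large $x$, the same method allows correlations.

**THEOREM 2.2.** *Suppose that (2.1) holds and that*

$$\max_{j<\ell}|\rho_{j\ell}|\le\rho_0,\qquad\sum_{j<\ell}|\rho_{j\ell}|\le A_1p^{c_0} \tag{2.4}$$

*for fixed $0\le\rho_0<1$, $A_1<\infty$ and $1\le c_0<2/(1+\rho_0)$. Then (2.2) and (2.3) hold uniformly over $p\ge1$, over all such laws of $X_1$, and over $a_n\le x\le b_n$, for any $1\ll a_n\le b_n\ll n^{\tau/(4+2\tau)}$.*

**REMARK 2.1.** Theorem 2.2 contains Theorem 2.3 of [11], without conditions (2.11)–(2.13) of that paper on squared correlations, eigenvalues and diagonal dominance. It also contains Theorem 2.2 of [11]. Indeed, when $p\bar\Phi(x)\to0$, the right sides of (2.2) and (2.3) are asymptotic to $p\bar\Phi(x)$ and $2p\bar\Phi(x)$. In view of [5], we claim novelty only for the proofs.

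**REMARK 2.2.** Like Theorems 2.1–2.3 of [11], these are limit statements. We do not reprove the quantitative auxiliary Theorem 4.1 of [11], which turns out not to be needed, or the results for more general correlations in [5, 14, 16].

## 3. Proof of main results

To prove uniform convergence, it suffices to let $p$, $x$ and the law of $X_1$ depend arbitrarily on $n$, subject to the hypotheses, and to show that every subsequence has a further subsequence along which the claim holds. We therefore pass to subsequences freely. Both theorems follow from the next result, proved in Section 4.

**THEOREM 3.1.** *Let $p=k$ be fixed, and let the law of $X_1$ depend on $n$ subject to (2.1). Suppose that $0\le x\ll n^{\tau/(4+2\tau)}$.*

(i) *If $(1+x^2)(R-I_k)\to0$, then*

$$\mathbb P\Big(\min_{j\le k}T_{n,j}>x\Big)\sim\bar\Phi(x)^k.$$

(ii) *If $x\to\infty$, then for all large $n$ and all $\lambda\in[0,1]^k$,*

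$$\mathbb P\Big(\min_{j\le k}T_{n,j}>x\Big)\le2^{k+2}\exp\{-x^2(\lambda^T1_k-\lambda^TR\lambda/2)\}.$$

Part (ii) is needed only for Theorem 2.2. Both parts apply uniformly to all choices of $k$ out of $p$ coordinates, with any changes of sign, that meet the hypotheses uniformly. To see this, take the worst choice for each $n$.

### 3.1. Proof of Theorem 2.1

For (2.2), put $B_j=\{T_{n,j}>x\}$ and $q=\bar\Phi(x)$. For (2.3), put $B_j=\{|T_{n,j}|>x\}$ and $q=2\bar\Phi(x)$. Let $B_J=\bigcap_{j\in J}B_j$ and $\psi=pq$. In both cases the Gaussian probability is

$$1-(1-q)^p\ge1-e^{-\psi}\ge\frac{\psi}{1+\psi}. \tag{3.1}$$

We may assume that $\psi$ is bounded or tends to infinity.

*Step 1.* Suppose that $\psi\le L$, and let $W$ be the number of events $B_j$ that occur. For fixed $k$, Theorem 3.1(i) gives $\mathbb P(B_J)\sim q^k$ uniformly over $|J|=k$. In the two-sided case, this follows by summing over the $2^k$ disjoint sign patterns. Since $\binom pkq^k\le\psi L^{k-1}/k!$, we get

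$$\mathbb E\binom Wk=\binom pkq^k+o(\psi)\qquad\text{for each fixed }k\ge1. \tag{3.2}$$

The Bonferroni inequalities state that, for any count $W$ of finitely many events,

$$\Big|\mathbb P(W\ge1)-\sum_{k=1}^{m-1}(-1)^{k-1}\mathbb E\binom Wk\Big|\le\mathbb E\binom Wm.$$

Apply them to $W$ and to a binomial variable with $p$ trials and success probability $q$. By (3.2), for each fixed $m$,

$$\big|\mathbb P(W\ge1)-\{1-(1-q)^p\}\big|\le\frac{2\psi L^{m-1}}{m!}+o(\psi).$$

As $m$ is arbitrary,

$$\mathbb P(W\ge1)=1-(1-q)^p+o(\psi). \tag{3.3}$$

Together with (3.1), this proves the claim.

*Step 2.* Suppose that $\psi\to\infty$. Fix $L>0$ and keep only $p'=\lceil L/q\rceil$ coordinates, which is possible for large $n$. Since $L\le p'q\le L+1$, Step 1 gives

$$\liminf_{n\to\infty}\mathbb P\Big(\bigcup_{j\le p}B_j\Big)\ge1-e^{-L}.$$

Hence this probability tends to one. By (3.1), so does its Gaussian counterpart. $\square$

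### 3.2. Proof of Theorem 2.2

Keep the notation above. Over a uniformly chosen set of $p'$ coordinates, the sum in (2.4) has mean at most $(p'/p)^2A_1p^{c_0}\le A_1(p')^{c_0}$. Some set of $p'$ coordinates therefore inherits (2.4). Step 2 above then reduces the proof to the case $\psi\le L$, in which $p\le Cxe^{x^2/2}$.

As in [3, 11], we single out the pairs with non-negligible correlation. We then count only isolated exceedances, a form of the declumping familiar from Poisson approximation [1].

*Step 1.* Call $j\ne\ell$ *neighbors* if $|\rho_{j\ell}|>x^{-3}$. By (2.4), at most $2A_1p/x=o(p)$ indices have more than $d=x^4p^{c_0-1}$ neighbors. By the union bound and Theorem 3.1(i) with $k=1$, deleting these indices changes both probabilities under comparison by $o(\psi)$. We may thus assume that every index has at most $d$ neighbors.

Put $\beta=1/(1+\rho_0)$. Since $c_0<2\beta$, there is a fixed $\delta>0$ such that, for large $n$,

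$$d\le e^{(\beta-1/2-\delta)x^2}. \tag{3.4}$$

In particular, $dq\to0$.

Call a set $J$ *separated* if it contains no two neighbors, and let $\mathcal J_k$ be the family of separated sets of size $k$. Theorem 3.1(i) applies uniformly on $\mathcal J_k$. All singletons are separated. For $k\ge2$, at most $p^{k-1}d$ sets of size $k$ are not separated, and $p^{k-1}dq^k=o(\psi)$. Hence

$$\sum_{J\in\mathcal J_k}\mathbb P(B_J)=\binom pkq^k+o(\psi). \tag{3.5}$$

*Step 2.* We show that, for fixed $k$,

$$r_k:=\sum_{J\in\mathcal J_k}\ \sum_{\ell\text{ with a neighbor in }J}\mathbb P(B_J\cap B_\ell)=o(\psi). \tag{3.6}$$

For $1\le s\le k$, there are at most $p^{k-s+1}d^s$ pairs $(J,\ell)$ in which $\ell$ has exactly $s$ neighbors in $J$. For such a pair, apply Theorem 3.1(ii) to the $k+1$ coordinates in $J\cup\{\ell\}$, once for each sign pattern. Give weight $\beta$ to $\ell$ and its $s$ neighbors, and weight one to the other indices. Using $\rho_0\beta=1-\beta$ and then $\beta^2/2\ge\beta-1/2$, we find

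$$\begin{aligned}
\lambda^T1_{k+1}-\frac{\lambda^TR\lambda}2
&\ge\frac{k-s}2+(s+1)\Big(\beta-\frac{\beta^2}2\Big)-s\rho_0\beta^2-Cx^{-3}\\
&=\frac{k-s}2+\beta+(s-1)\frac{\beta^2}2-Cx^{-3}\\
&\ge\frac{k-s+1}2+s\Big(\beta-\frac12\Big)-Cx^{-3},
\end{aligned}$$

where $R$ now denotes the correlation matrix of these signed coordinates. By (3.4), the pairs with this value of $s$ contribute at most

$$C\big(pe^{-x^2/2}\big)^{k-s+1}\big(de^{-(\beta-1/2)x^2}\big)^s\le C(x\psi)^{k-s+1}e^{-\delta x^2}=o(\psi).$$

This proves (3.6).

*Step 3.* Let $W$ now count the indices $j$ such that $B_j$ occurs and $B_\ell$ fails for every neighbor $\ell$ of $j$. These indices form a separated set, so

$$0\le\sum_{J\in\mathcal J_k}\mathbb P(B_J)-\mathbb E\binom Wk\le r_k.$$

By (3.5) and (3.6), $W$ satisfies (3.2), and hence (3.3). Finally,

$$0\le\mathbb P\Big(\bigcup_jB_j\Big)-\mathbb P(W\ge1)\le r_1=o(\psi).$$

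The theorem follows from (3.1). $\square$

## 4. Proof of Theorem 3.1

Rescale the coordinates so that $\mathbb EX_{1j}^2=1$. For $x>0$, put $\xi_{ij}=xX_{ij}/\sqrt n$ and

$$S_j=\sum_{i=1}^n\xi_{ij}\mathbf 1(|\xi_{ij}|\le1),\qquad Q_j=\sum_{i=1}^n\xi_{ij}^2\mathbf 1(|\xi_{ij}|\le1),\qquad N=\sum_{i=1}^n\sum_{j=1}^k\mathbf 1(|\xi_{ij}|>1).$$

Define

$$Y=(S_1-x^2,\dots,S_k-x^2)^T,\qquad U=(N,Q_1-x^2,\dots,Q_k-x^2)^T.$$

The assumption on $x$ says that $\Delta:=x^{2+\tau}/n^{\tau/2}\to0$. The moment condition enters only through the following estimate, whose main term does not involve $w$.

**PROPOSITION 4.1.** *Uniformly for $(z,w)$ in any fixed bounded subset of $\mathbb C^k\times\mathbb C^{k+1}$,*

$$\mathbb Ee^{z^TY+w^TU}=\exp\{x^2(z^TRz/2-z^T1_k)+O(\Delta)\}. \tag{4.1}$$

The second proposition is deterministic. Define subsets of $\mathbb R^k\times\mathbb R^{k+1}$ by

$$\mathcal A_-=\Big\{(y,u):\min_jy_j>\|u\|_1,\ \|u\|_1<1\Big\},\qquad\mathcal A_+=\Big\{(y,u):\min_jy_j\ge-\|u\|_1\Big\}.$$

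**PROPOSITION 4.2.** *For every $x>0$,*

$$\{(Y,U)\in\mathcal A_-\}\subset\Big\{\min_{j\le k}T_{n,j}>x\Big\}\subset\{(Y,U)\in\mathcal A_+\}\cup\{N\ge x^2\}. \tag{4.2}$$

*Proof of part (i).* Suppose first that $x$ is bounded. Form $S_j,Q_j,N$ with $1$ in place of $x$. Since $R\to I_k$, (4.1) with imaginary arguments shows that $(S_1,\dots,S_k)$ converges in law to $\mathcal N(0,I_k)$, while $N\to0$ and $Q_j\to1$ in probability. On $\{N=0\}$ we have $T_{n,j}=S_j/\sqrt{Q_j}$. Thus $\min_jT_{n,j}$ converges in law to $\min_jZ_j$. The limit has a continuous distribution function and a positive tail, so (i) follows.

From now on, let $x\to\infty$, so that $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$. By Markov's inequality and (4.1),

$$\mathbb P(N\ge x^2)\le e^{-kx^2}\mathbb Ee^{kN}=(1+o(1))e^{-kx^2}=o(\bar\Phi(x)^k). \tag{4.3}$$

In view of (4.2), it remains to prove that $\mathbb P((Y,U)\in\mathcal A_\pm)\sim\bar\Phi(x)^k$.

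*Step 1. The weight.* Let $g(t)=\prod_{j=1}^k(1-|t_j|)_+^2$. Two integrations by parts give

$$h(y):=\int_{\mathbb R^k}g(t)e^{\mathrm it^Ty}\,dt=\prod_{j=1}^k\frac{4(y_j-\sin y_j)}{y_j^3},$$

where a factor equals $2/3$ at $y_j=0$. Each factor is continuous, positive and asymptotic to $4/y_j^2$ at infinity. Hence $h$ is integrable and $h(y)\ge ce^{-\|y\|_1}$. Next, for $u=(u_0,\dots,u_k)^T$, let

$$G(u)=\prod_{\ell=0}^k\cosh(2ku_\ell)=2^{-k-1}\sum_{\sigma\in\{-1,1\}^{k+1}}e^{2k\sigma^Tu}\ge2^{-k-1}e^{2k\|u\|_1}. \tag{4.4}$$

Our weight is the positive continuous function

$$K(y,u)=e^{1_k^Ty}h(y)G(u).$$

On $\mathcal A_+$ we have $y_j-|y_j|\ge-2\|u\|_1$ for each $j$, and so $e^{1_k^Ty}h(y)\ge ce^{-2k\|u\|_1}$. By (4.4),

$$K\ge c>0\quad\text{on }\mathcal A_+\supset\mathcal A_-. \tag{4.5}$$

*Step 2. The weighted law.* For each $n$, the vector $(Y,U)$ is bounded, so

$$\mu_n(A)=\bar\Phi(x)^{-k}\,\mathbb E\big[K(Y,U)\mathbf 1_A(Y,U)\big]$$

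defines a finite measure. Fix $(s,v)\in\mathbb R^k\times\mathbb R^{k+1}$. By the definition of $h$ and Fubini's theorem,

$$\hat\mu_n(s,v):=\int e^{\mathrm is^Ty+\mathrm iv^Tu}\,d\mu_n=\bar\Phi(x)^{-k}\int g(t-s)\,\mathbb E\big[e^{(1_k+\mathrm it)^TY+\mathrm iv^TU}G(U)\big]\,dt.$$

Expand $G$ as in (4.4), and apply (4.1) with $z=1_k+\mathrm it$ and $w=2k\sigma+\mathrm iv$. We have $x^2(R-I_k)\to0$ and $z^Tz/2-z^T1_k=-(k+t^Tt)/2$. The expectation is therefore $(1+o(1))e^{-x^2(k+t^Tt)/2}$, uniformly for $t$ in the compact support of $g(\cdot-s)$. Consequently,

$$\hat\mu_n(s,v)=(2\pi)^{k/2}x^k\int g(t-s)e^{-x^2t^Tt/2}(1+o(1))\,dt\longrightarrow(2\pi)^kg(-s),$$

by the substitution $t\mapsto t/x$ and dominated convergence.

By Fourier inversion, the limit equals $\int e^{\mathrm is^Ty}h(y)\,dy$. This is the Fourier transform of

$$\mu=h(y)\,dy\otimes\delta_0(du),$$

where $\delta_0$ is the unit mass at $u=0$. In particular, the total masses converge to $(2\pi)^k$. Lévy's continuity theorem, applied after normalization, shows that $\mu_n\to\mu$ weakly.

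*Step 3. Removing the weight.* By (4.5), the functions $\mathbf 1_{\mathcal A_\pm}/K$ are bounded. They are continuous at each point $(y,0)$ with $\min_jy_j\ne0$, and hence $\mu$-almost everywhere. Weak convergence and $G(0)=1$ now give

$$\frac{\mathbb P((Y,U)\in\mathcal A_\pm)}{\bar\Phi(x)^k}=\int_{\mathcal A_\pm}\frac{d\mu_n}K\longrightarrow\int_{\mathcal A_\pm}\frac{d\mu}K=\int_{(0,\infty)^k}e^{-1_k^Ty}\,dy=1.$$

This proves (i).

*Proof of part (ii).* On $\mathcal A_+$ we have $\lambda^Ty\ge-k\|u\|_1$. Hence, by (4.4) and (4.1),

$$\mathbb P((Y,U)\in\mathcal A_+)\le2^{k+1}\mathbb E\big[e^{\lambda^TY}G(U)\big]=(2^{k+1}+o(1))e^{-x^2(\lambda^T1_k-\lambda^TR\lambda/2)}.$$

The bound (4.3) holds for any $R$, and $\lambda^T1_k-\lambda^TR\lambda/2\le k$. Thus (4.2) gives (ii). $\square$

## 5. Proof of propositions

### 5.1. Proof of Proposition 4.1

Write $w=(w_0,\dots,w_k)^T$. For $v\in\mathbb R^k$, put

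$$f(v)=\exp\Big\{\sum_{j=1}^k\big[(z_jv_j+w_jv_j^2)\mathbf 1(|v_j|\le1)+w_0\mathbf 1(|v_j|>1)\big]\Big\}.$$

Uniformly for bounded $(z,w)$,

$$\Big|f(v)-1-z^Tv-\frac{(z^Tv)^2}2-\sum_{j=1}^kw_jv_j^2\Big|\le C\|v\|_\infty^{2+\tau}.$$

Indeed, if $\|v\|_\infty\le1$, Taylor's formula bounds the left side by $C\|v\|_\infty^3$. Otherwise the left side is at most $C\|v\|_\infty^2$, because $f$ is bounded.

The vector $\xi_1=(\xi_{11},\dots,\xi_{1k})^T$ has mean zero and covariance matrix $x^2R/n$. By (2.1), it satisfies $\mathbb E\|\xi_1\|_\infty^{2+\tau}\le k\gamma_\tau\Delta/n$. With $a=z^TRz/2+\sum_{j=1}^kw_j$, we obtain

$$\mathbb Ef(\xi_1)=1+\frac{ax^2}n+O\Big(\frac\Delta n\Big)=\exp\Big\{\frac{ax^2}n+O\Big(\frac\Delta n\Big)\Big\}.$$

The last equality holds because $x^2/n\to0$ and $(x^2/n)^2\le(x^2/n)^{1+\tau/2}=\Delta/n$. By independence of the rows,

$$\mathbb Ee^{z^TY+w^TU}=\{\mathbb Ef(\xi_1)\}^n\exp\Big\{-x^2\sum_{j=1}^k(z_j+w_j)\Big\},$$

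which gives (4.1). $\square$

### 5.2. Proof of Proposition 4.2

If $(Y,U)\in\mathcal A_-$, then $N=0$, so no summand is truncated. Moreover, for each $j$,

$$S_j>x^2+\|U\|_1\ge\max(x^2,Q_j)\ge x\sqrt{Q_j}.$$

Since $S_j>0$ forces $Q_j>0$, it follows that $T_{n,j}>x$.

For the second inclusion, suppose that $T_{n,j}>x$ and $N<x^2$. Let $Q_j'=\sum_i\xi_{ij}^2\mathbf 1(|\xi_{ij}|>1)$. The Cauchy–Schwarz inequality gives the first and last steps in

$$S_j+\sqrt{NQ_j'}\ \ge\ \sum_{i=1}^n\xi_{ij}\ >\ x\sqrt{Q_j+Q_j'}\ \ge\ \sqrt{(x^2-N)Q_j}+\sqrt{NQ_j'}.$$

Therefore

$$S_j>\sqrt{(x^2-N)Q_j}\ge\min(x^2-N,Q_j)\ge x^2-\|U\|_1.$$

If this holds for every $j$, then $(Y,U)\in\mathcal A_+$. $\square$
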